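# Efficiently Interruptible Search of Arbitrary Graphs: The Deterministic Overhead Is $(\log\log r)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search of an unknown undirected graph is *efficiently interruptible* if the learner always knows a path home no longer than the radius $r$. For a learner that is given $r$, we present a deterministic search of this kind that makes $O(|E|+|V|(\log\log r)^6)$ edge traversals. We also prove that every deterministic search of this kind that works on all graphs makes $\Omega(|E|\sqrt{\log\log r/\log\log\log r})$ traversals on some sparse graphs.

## 1 Introduction

Consider a robot that is mapping an unknown environment and may be called home at any moment. If the farthest location is $r$ steps from home, the robot cannot promise to be back in fewer than $r$ steps. We ask what it costs to keep exactly that promise.

Betke, Rivest, and Singh [1] called such a search *efficiently interruptible*. They showed that a linear-time search of this kind yields linear-time piecemeal learning, and they found one for grids with rectangular obstacles. They also observed that always knowing a *shortest* path home can cost quadratic time. Their reduction raises the question of whether arbitrary graphs admit a linear-time efficiently interruptible search.

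Piecemeal algorithms for arbitrary graphs were later given by Awerbuch, Betke, Rivest, and Singh [2], with cost $O(|E|+|V|^{1+o(1)})$, and by Awerbuch and Kobourov [3], with cost $O(|E|+|V|\log^2|V|)$. Duncan, Kobourov, and Kumar [4] obtained linear-time piecemeal learning by relaxing the promise to $(1+\alpha)r$ steps. Their search costs $O(|E|/\alpha)$. Bouchard, Dieudonné, Labourel, and Pelc [5] showed how to enlarge an explored ball by $l$ in linear time while overshooting by less than $l$. Repeated halving then gives $O(|E|\log r)$ for the exact promise, the best bound we know of from earlier work. Devismes, Dieudonné, and Labourel [6] ruled out cost $|E|+O(|V|)$, which leaves $O(|E|)$ possible.

We show that deterministic linear time is impossible (Theorem 1), but that the logarithmic overhead can be reduced exponentially (Theorem 3). The optimal worst-case deterministic overhead is therefore $(\log\log r)^{\Theta(1)}$. We do not determine the exponent. For the relaxed promise, our algorithm reduces the factor $1/\alpha$ to a power of $\log\log(1/\alpha)$.

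The difficulty is that a newly found shortcut can reopen territory where the learner had to turn back. Advancing everywhere in lockstep avoids this, but requires $\log r$ tours of the map. Our learner runs ahead locally, by an amount proportional to its distance from the places it has left behind. Its work is then wasted only when two distant places turn out to be close, and this cannot happen often.

Several ingredients come from earlier work. Exploration through small connected pieces follows [4, 5], and recursion on ranges of depths appears in [2]. Our clusters resemble the moats of Goemans and Williamson [7]. Lemma 5 adapts the girth argument for spanners [8]. Postponing a move because of nearby unfinished work, and charging mistakes to long cycles, are ideas from weighted graph exploration [9, 10].

Section 2 gives the model, and Section 3 proves the lower bound. Section 4 divides exploration into small units and identifies those that may be wasted. Section 5 presents the algorithm, proves it correct, and bounds its cost. Section 6 lists open problems.

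## 2 The formal model

The environment is a finite connected undirected graph $G=(V,E)$ with start vertex $s$. The learner recognizes vertices it has visited and distinguishes the edges at its current vertex. It learns where an edge leads only by traversing it. Each traversal costs one, and computation is free. The goal is to traverse every edge.

The *depth* of a vertex is its distance from $s$. The radius $r$ is the largest depth, and the learner is given $r$.

Let $H$ be the subgraph explored so far. Distances and depths in $H$ are called *known* distances and depths; they never increase. A vertex is *closed* if all its edges have been explored. A search is *efficiently interruptible* if the learner's position always has known depth at most $r$. There is no rope to rewind, so the learner may return from a place by a different route than it came.

## 3 Linear time is impossible

**Theorem 1** *For every deterministic search that is efficiently interruptible on all graphs, and every sufficiently large $r$, there is a graph of radius $r$ with $|E|\le 2|V|$ on which the search makes*
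$$\Omega\Big(|E|\sqrt{\log\log r/\log\log\log r}\Big)$$
*edge traversals.*

We first note that the learner cannot gamble at the depth limit.

**Lemma 1** *While some vertex of known depth at most $r-3$ has an unexplored edge, such a search never takes an unexplored edge from a vertex of known depth $r$.*

**Proof:** Let each unexplored edge end at a known vertex lead to a new vertex of its own. Join all the new vertices to a hub, which has depth at most $r-1$. Attach a path to the hub that makes the radius exactly $r$. This graph agrees with everything the learner has seen, and in it the move leads to known depth $r+1$. □

### 3.1 The adversary

Fix an integer $m\ge3$, and let
$$f=16m,\qquad F_0=f,\qquad F_t=f^3(fF_{t-1})^m .$$
A *gadget* has a rank $t$, a scale $\sigma$, a weight $w$, and an entrance vertex. The *height* of a vertex in the gadget is $\sigma$ minus its distance from the entrance within the gadget. Certain vertices of height $\eta=\sigma/F_t$ are *candidates*, and the adversary will choose one of them as the *exit*. A *tail* is a path, infinite for now, attached at one end.

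A gadget of rank 0 consists of $w/\sigma$ tails at its entrance, each with one candidate.

A gadget of rank $t\ge1$ consists of $w/(2m^2\sigma)$ pairs of *arms*. Put
$$h_1=\sigma/f,\qquad h_{a+1}=h_a/(fF_{t-1}),\qquad \varepsilon=h_{m+1}/f=f\eta .$$
Each arm is built as follows.

- A path, the *leg*, runs from the entrance to a vertex $u_1$ of height $h_1$.
- For $a=1,\dots,m$, a path, the *link*, runs from $u_a$ to a vertex $v_a$ of height $h_a/f$. The vertex $v_a$ carries a tail. It is also the entrance of *block $a$*, a gadget of rank $t-1$, scale $h_a/f$, and weight $m\sigma$. The exit of this block is $u_{a+1}$.
- The vertex $u_{m+1}$ carries a tail with one candidate.

The adversary applies two rules in every gadget.

*Shortcut rule.* Suppose the learner reaches $u_{a+1}$ on one arm of a pair while the vertex $u'_a$ of the other arm is unvisited. The first time this happens in the pair, the adversary turns the tail at $v_a$ into a path to $u'_a$ that is $\varepsilon$ shorter than the link. It attaches the far end as soon as $u'_a$ has been determined. We say that block $a$ of the first arm is *lifted*.

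From then on, heights are reckoned with this shortcut. They rise by $\varepsilon$ at $v_a$ and beyond it on its arm, and the candidate at the end of the arm moves accordingly. On every rank-0 tail inside the lifted block, the vertex of new height $\eta$ becomes a candidate of the present gadget.

*Exit rule.* When the learner reaches the last unvisited candidate, that vertex becomes the exit, and whatever follows the gadget is attached there. The gadget is then *finished*. Candidates on parts not yet attached count as unvisited.

The whole graph is one gadget of rank $m^2$. Its scale $\sigma_0$ is the largest multiple of $fF_{m^2}$ not exceeding $r$, and its weight is $w_0=2m^2\sigma_0$. A path of length $r-\sigma_0$ joins $s$ to its entrance. All lengths and counts above are integers, and the gadgets of each rank have total weight $w_0$.

When the outermost gadget is finished, we cut every tail at depth $r$ and join the cut ends in pairs by edges. If parity requires it, we first add a tail at the last exit.

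**Lemma 2** *The adversary's answers agree with the final graph, which has radius $r$. The candidates added by the shortcut rule cannot be visited before $u'_a$.*

**Proof:** Consider heights in the outermost gadget. The heights at the two ends of any edge, link, or shortcut differ by at most its length. Every vertex outside the bypassed links is reached by a path on which the height drops at each step. So these heights equal $r$ minus the depth, and the radius is $r$.

The entrance of a gadget is raised at most once by each enclosing gadget. These raises decrease geometrically outward, and the largest is at most $\eta/f$. Hence the entrance has depth at least $r-\sigma-\eta$.

A gadget finishes only after all its blocks. Until it finishes, it therefore meets the rest of the graph only at its entrance. Without the shortcut, a newly added candidate is at distance $\sigma+\varepsilon-\eta>\sigma+\eta$ from the entrance. Reaching the far end of the shortcut through $v_a$ takes at least $\sigma+h_a/2>\sigma+\eta$ steps from the entrance. Either would put the learner beyond known depth $r$. Thus the shortcut rule changes nothing the learner has seen, and the second claim holds.

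At any moment the adversary could complete the construction by choosing unvisited candidates as exits, from the inside out. The last exit has depth at most $r-f$. While it is unvisited, a shortest path to it supplies the unexplored edge required by Lemma 1. So the learner never takes an unexplored edge at depth $r$, and cutting the tails is consistent too. □

### 3.2 Counting the traversals

**Proof of Theorem 1:** A correct search cannot halt before the last exit is found. If it makes $mw_0$ moves without finding it, we complete the construction at that point. Otherwise we show that each pair of arms, in a gadget of scale $\sigma$, accounts for $m\sigma/4$ traversals of its own.

Suppose the pair gets no shortcut. Then for each $a\le m$, both $u_a$ and $u'_a$ are visited before either $u_{a+1}$ or $u'_{a+1}$. The learner crosses between the arms at least $m$ times, spending at least $m\sigma$ traversals on the two legs.

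Suppose instead that a block is lifted. Its rank-0 gadgets have total weight $m\sigma$. Each has at least $mf^2$ tails, of which at most $m^2+1$ ever receive an exit. Every other tail can be entered only at its beginning. By Lemma 2, the learner must walk down it, for at least half the scale of its rank-0 gadget, between the first visit to $u'_a$ and the finishing of the present gadget. This costs at least $m\sigma/4$ in all. Every gadget within the lifted block finished before this period began, so no traversal is counted twice.

Each of the $m^2$ positive ranks thus contributes $w_0/(8m)$, for a total of $mw_0/8$.

The rank-0 tails have at most $2w_0$ edges. An arm has at most $2\sigma$ edges outside its blocks, which adds $2w_0/m^2$ per rank. With the initial path, the parity tail, and the pairing edges, $|E|\le 8w_0$. Deleting the pairing edges and one edge of each shortcut leaves a tree, so $|E|\le2|V|$. The cost is at least $m|E|/64$.

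Finally, $\log_f F_{m^2}\le(3m)^{m^2}$, so we may take $m=\Omega(\sqrt{\log\log r/\log\log\log r})$. □

## 4 Stages, tokens, and premature work

We now turn to the upper bound, and assume $r\ge10$. Define
$$r_0=0,\qquad k_j=\lfloor (r-r_j)/10\rfloor,\qquad r_{j+1}=r_j+k_j .$$
Let $L=O(\log r)$ be the first index with $k_L=0$. The *stages* are $0,\dots,L-1$. For each stage, $10k_j\le r-r_j\le19k_j$. For consecutive stages, $k_{j+1}\le k_j\le2k_{j+1}$.

Let $\delta_j$ denote distance in the subgraph of $G$ induced by the vertices of depth at most $r_j$. These distances can only shrink as $j$ grows. Let $H_j$ be the subgraph of $H$ induced by the vertices of known depth at most $r_j$.

### 4.1 Tokens and units

A *token* is a task in the learner's memory. It has a stage $j$, a *size* $k_j$, and a vertex whose known depth was $r_j$ when the token was created. Distances between tokens are distances between their vertices. A token is *pending* from its creation until it *ends*. Initially there is one token, of stage 0, at $s$.

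Each stage has its own marking of vertices. It also has a collection of disjoint *open pieces*, which are sets of marked vertices connected in $H$. When a token is created at a vertex unmarked for its stage, that vertex is marked and becomes an open piece by itself.

A pending token $p$ of stage $j$ works in *units* of size $k_j$. A unit performs the first of the following actions that applies.

1. *Discard.* If $j\ge1$ and $p$ has known depth less than $r_{j-1}$, then $p$ ends.

2. *Explore.* If an open piece of stage $j$ has a vertex within known distance $2k_j$ of $p$, walk around that piece and explore its incident edges. From each unmarked neighbor, start a depth-first search through unmarked vertices, marking them. If such a search marks $k_j$ vertices, stop it at once and make these vertices a new open piece. Return to $p$ when a search brings the number marked in this unit to at least $k_j$, or when the piece has been fully treated. In the latter case the piece ceases to be open.

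3. *Spawn.* If $j<L-1$, consider the vertices of known depth $r_{j+1}$ within $H_{j+1}$-distance $2k_j$ of $p$ that $p$ has not yet *served*. Declare them served one by one, until one is found that has no pending token of stage $j+1$ within $H_{j+1}$-distance $k_{j+1}$. Serve it by creating such a token there, a *child* of $p$.

4. *Complete.* If no child was created, then $p$ ends.

A unit stays within known distance $4k_j$ of $p$, and so within known depth $r$. Apart from two traversals per newly explored edge, it consists of a closed walk of length $O(k_j)$, its *trail*. The trail contains an endpoint of every newly explored edge. Only finitely many units can occur, since a token serves each vertex at most once.

A marked vertex outside the open pieces is closed, and all its neighbors are marked. Hence, when $p$ completes, every vertex within distance $2k_j$ of it in $G$ is closed.

If $p$ has stage $j$ and descends from a token $q$ of stage $j'$, then
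$$\delta_j(q,p)\le 2(r_j-r_{j'})\le40k_{j'}. \tag{1}$$
The same bound holds for their known distance.

**Lemma 3** *Let $v$ have depth at most $r_\theta$, where $1\le\theta\le L$, and fix a shortest path from $s$ to $v$. Between units, either every vertex of this path is closed, or some pending token $q$ of a stage $j<\theta$ has $\delta_\theta(q,v)\le20k_j$.*

**Proof:** Let $y_j$ be the vertex of the path at depth $r_j$. We find successive tokens $q_j$ of stage $j$ with the following property. At some moment while $q_j$ was pending, $y_j$ had known depth $r_j$ and was within $H_j$-distance $k_j$ of $q_j$. The initial token is $q_0$.

If $q_j$ is still pending, it is the required token. Otherwise it has completed, because its depth is at least $r_j-k_j$ and so it cannot be discarded. On its completion the path was closed from $y_j$ through $y_{j+1}$, or through $v$ if that comes first. If $v$ has been reached, we are done. If not, then $j+1<\theta$, and $q_j$ has served $y_{j+1}$. This gives $q_{j+1}$. □

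### 4.2 Premature units

A unit of a stage-$j$ token $p$ is *premature* if, when it begins, some pending token $q$ of a stage $j'<j$ satisfies $\delta_{j+1}(p,q)\le100k_{j'}$. The learner cannot in general tell whether a unit is premature.

Suppose units are performed, in any order, until no token is pending. Let $W$ be their total size, and let $P$ be the total size of the premature ones.

**Lemma 4** *There is an absolute constant $c$ such that $W\le c(|V|+P)$.*

**Proof:** Let $\Lambda_j$ be the set of vertices with depth in $[r_j-6k_j,\,r_j+4k_j]$. For such a vertex, $r$ minus its depth lies between $0.6(r-r_j)$ and $1.6(r-r_j)$. Hence $\sum_j|\Lambda_j|=O(|V|)$.

Call a token of stage $j\ge1$ *misplaced* if its depth is less than $r_{j-1}$. When it is created, and whenever it explores, its known depth is at least $r_{j-1}$. By Lemma 3 with $\theta=j-1$, the unit that creates it and all its exploring units are premature.

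Call a token *good* if it is not misplaced and its last unit is not premature. The other tokens have total size at most $2P$. To a good token of stage $j\ge1$, assign the last $\lceil k_j/2\rceil$ vertices of a known shortest path to it at its creation. These lie in $\Lambda_j$.

Suppose the sets of two good stage-$j$ tokens $p$ and $p'$ meet, with $p'$ created later. Their $H_j$-distance was then at most $k_j$, so $p$ had already ended. During the last unit of $p$, an ancestor of $p'$ was therefore pending. By (1), that unit was premature, a contradiction. So the sets are disjoint, and all tokens together have size $O(|V|+P)$.

This also bounds the units that create a token, end a token, or finish the one-vertex piece made at a token's creation. Any other unit of stage $j$ either marks at least $k_j$ vertices or finishes a piece of $k_j$ vertices. Unless the unit is premature, these vertices lie in $\Lambda_j$. The non-premature ones thus have total size at most $2|\Lambda_j|$. □

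### 4.3 Distances cannot collapse often

**Lemma 5** *Let $d_0\ge d_1\ge\dots\ge d_M$ be pseudometrics on $N$ points, with $M\le2^D$ and $D\ge1$. For each $a<M$, let $T_a$ be a set of points at pairwise $d_a$-distance more than $4D$. Suppose each $x\in T_a$ has a partner $x'$ with $d_a(x,x')>2D$ and $d_{a+1}(x,x')\le1$. Then $\sum_a|T_a|\le12N$.*

**Proof:** Each partner is within $d_a$-distance $2D$ of at most one point of $T_a$. These conflicts form a loopless digraph on $T_a$ of outdegree at most one, which is 3-colorable. So we can choose $S_a\subseteq T_a$, with $|S_a|\ge|T_a|/3$, such that no point of $S_a$ is within $2D$ of the partner of a point of $S_a$.

Build graphs $\Gamma_a$ on the points, starting with no edges. Let $K_a$ be the 3-core of $\Gamma_a$, that is, what remains after repeatedly deleting vertices of degree at most two. Obtain $\Gamma_{a+1}$ by adding the edge $xx'$ for each $x\in S_a$ outside $K_a$. Every edge of $\Gamma_a$ has $d_a$-length at most one.

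No cycle of length at most $2D$ is ever formed. Otherwise take a new edge $xx'$ on it, and follow the cycle from $x$ in the other direction until a new edge is met. We arrive at a partner, or at another point of $S_a$, within $d_a$-distance $2D$ of $x$. This is impossible.

Consequently each point of $K_a$ has at least $2^D$ points within $d_a$-distance $D$. These balls are disjoint for the points of $S_a$. So $|S_a\cap K_a|\le N/2^D$, which sums to at most $N$.

The remaining points of the sets $S_a$ correspond to the edges of $\Gamma_M$. The deletion process assigns each edge outside the core to an endpoint outside the core, at most two to each. A vertex that joins the core therefore accounts for at most two old edges and one new edge. A vertex that never joins accounts for at most two edges. Thus $\Gamma_M$ has at most $3N$ edges, and $\sum_a|S_a|\le4N$. □

## 5 The cluster algorithm

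We now order the units so that premature work and travel are both small.

### 5.1 Slabs, deposits, and clusters

Let $D=\max(1,\lceil\log_2L\rceil)$, and set
$$C=40D,\quad g=100D,\quad b=300D,\quad Q=4000cD,$$
where $c\ge1$ is the constant of Lemma 4. *Level* $i$ has length $\rho_i=b^i$ and *capacity* $c_i=\rho_i/Q$.

Halve the interval $\{0,\dots,2^D-1\}$ repeatedly. The intervals obtained after $t$ halvings are the *slabs* of generation $t$. We ignore slabs that contain no stage.

For a slab $I$, write $k_I=k_{\min I}$, and let $\beta(I)$ be the least level of capacity at least $k_I$. An *$I$-root* is a token of stage $\min I$. Its *family* consists of itself and its descendants with stages in $I$.

A *deposit* is a permanent record of work. It has a slab $J$, a level $i$, a size, and a fixed set of $J$-roots that *hold* it. The holders will all be within known distance $C\rho_i$ of one root.

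The algorithm treats a slab in *passes*. A pass has a slab $I$, a top level $\ell\ge\beta(I)$, and a shrinking set of *active* $I$-roots. For $\beta(I)\le i\le\ell$, join two active roots if their known distance is at most $g\rho_i$. The connected components are the *clusters* of level $i$. The *subclusters* of a cluster are itself and the lower-level clusters it contains. For a cluster $Y$ of level $i$, we define two quantities.

- $\operatorname{room}(Y)$ is the sum of the capacities of the levels of its subclusters, one term per subcluster.
- $\operatorname{load}(Y)$ is the total size of its *items*. These are the tokens in the families of $Y$, ended or not, and the deposits held by these tokens that have slab $J\subseteq I$ and level at most $i$.

If a deposit is an item of $Y$, then every active root whose family holds it belongs to $Y$. Indeed, by (1), any two such roots are within known distance $2C\rho_i+80k_I\le g\rho_i$. In particular, **disjoint clusters have disjoint items**.

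A cluster is *ripe* if its room is at least twice its load, or if it has the top level $\ell$. It is *ready* if it is ripe and none of its other subclusters is. A ready cluster exists whenever some root is active.

### 5.2 Description of the algorithm

A pass makes *runs* on ready clusters, and a run makes passes on the two halves of its slab.

Each run has a *region*, a connected subgraph of $H$ with three parts:

- For each subcluster at the start of the run, say of level $i$, a spanning tree of connections among its subclusters of level $i-1$ (among its members, if $i=\beta(I)$). Each connection is a known path of length at most $g\rho_i$.
- A shortest known path from each parent to each child within the cluster's families.
- The trails of the units performed so far during the run.

```
RUN(I, Y, i)
  if I is a single stage
     then walk around a spanning tree of the region, and at each
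          p in Y repeat TRY(p) until p has ended or is refused
     else for each half I' of I, in order
             PASS(I', the I'-roots in the families of Y, i)

PASS(I, X, l)
  make every root in X active
  SWEEP(the current region of the calling run)

SWEEP(U)                          (within a pass for slab I)
  walk around a spanning tree of U, and at each vertex z:
     while some ready cluster Y, of level i, has a member
           within known distance g·ρ_i of z
        go to that member and call RUN(I, Y, i)
        deactivate the members of Y which that run did not suspend
        SWEEP(the region of that run)
        return to z
```

Every procedure returns the learner to the vertex where it was called. The search starts with a run on the slab $I_0$ of generation 0, at level $\beta(I_0)$, with $Y$ consisting of the initial token.

Any other run is *checked* if its level is below the top level of its pass. A checked run may *suspend* members of its cluster, and a suspension lasts until that run returns.

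Consider a checked run with slab $I$, and measure known distances **as they were when the run began**. A level $i$ between $\beta(I)$ and the level of the run is *available* to a member $x$ if

(a) the deposits of slab $I$ and level $i$ that $x$ holds have total size less than $c_i$, and

(b) no member suspended by this run is within $g\rho_i$ of $x$.

Procedure TRY$(p)$ consults every checked run in progress. In each, let $x$ be the member whose family contains $p$.

1. If some run has suspended its $x$, then $p$ is refused.
2. Otherwise, if some run has no level available to its $x$, that run suspends $x$, and $p$ is refused.
3. Otherwise each checked run makes a deposit of the size of $p$, for its own slab $I$, at the least available level $i$. The holders are all $I$-roots that existed and were within known distance $C\rho_i$ of $x$ when that run began. Then $p$ performs one unit.

After the initial run returns, the learner makes at most nine more tours of a spanning tree of $H$. They close the vertices of depths $r_L+1,\dots,r$ in turn.

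### 5.3 Correctness of the algorithm

Write $W(R)$ for the total size of the units performed during a run $R$. Consider the subclusters of its cluster $Y$ as they were at its start. Let $Z_1,Z_2,\dots$ be the maximal ones in which $R$ suspends no member. We say that $R$ *retires* the items they had at that time. Their members are deactivated, so these items never count in a later load of the same pass.

**Lemma 6** *The items of $Y$ at the start of $R$ that are not retired have total size $S\le W(R)$.*

**Proof:** If no member is suspended, then $S=0$. Otherwise $R$ is checked, so $\operatorname{room}(Y)\ge2\operatorname{load}(Y)$. Since $Y$ is ready, $\operatorname{room}(Z_a)<2\operatorname{load}(Z_a)$ for every $a$. Subtracting, the subclusters that contain a suspended member have total capacity at least $2S$.

Take such a subcluster, of level $i$, and its first member to be suspended. Condition (b) held for that member at level $i$, so (a) failed. It therefore holds deposits of slab $I$ and level $i$ with total size at least $c_i$.

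Different subclusters yield different deposits, because the active holders of each lie in one cluster of its level. Each of these deposits is either an unretired item of $Y$ or was made during $R$. The new deposits of slab $I$ have total size $W(R)$. Hence $2S\le S+W(R)$. □

A suspended member is itself an unretired item. So a run that performs no unit deactivates its whole cluster. Since there are finitely many units, every pass terminates.

**Lemma 7** *When a pass returns, it has no active root.*

**Proof:** We claim that if a run on $Y$ makes a level-$i$ cluster $Y'$ ready, then $Y'$ is within known distance $g\rho_i$ of the run's region. Suppose it is farther away. The region contains $Y$ and an endpoint of every new edge, so $Y'$ was a cluster before the run, with the same subclusters. Its families gained no tokens. They gained no deposit of level at most $i$, since that would put $Y'$ within $C\rho_i+80k_I\le g\rho_i$ of $Y$. So $Y'$ was ready already, which proves the claim.

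Now suppose a cluster is ready when the pass returns. Consider the sweep that followed the last run to make it ready, or the initial sweep if it was always ready. That sweep visited a vertex within $g\rho_i$ of the cluster, and its while loop could not have stopped there. □

**Lemma 8** *When a run returns, each member either has no pending token in its family, or is suspended by this run, or lies in the family of a root suspended by an enclosing run.*

**Proof:** This is immediate for a single stage. For a longer slab, take a member to which neither kind of suspension applies. By Lemma 7 and induction, the first pass leaves its family with no pending token in the first half. All its roots for the second half then exist, and the second pass finishes their families in the same way. □

**Theorem 2** *The cluster algorithm is efficiently interruptible and explores every edge.*

**Proof:** Units stay within known depth $r$, and all other moves during the initial run use explored edges. The initial run suspends nothing, so by Lemma 8 it leaves no pending token. By Lemma 3, all vertices of depth at most $r_L$ are then closed, and $r_L\ge r-9$. The final tours proceed in breadth-first order, so every vertex they discover has its known depth equal to its depth. □

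### 5.4 Efficiency of the algorithm

We first bound the travel in terms of $W$, and then show that $W=O(|V|)$.

**Lemma 9** *The learner makes $O(|E|+|V|+D^6W)$ edge traversals.*

**Proof:** Let $A_t$ be the sum of the starting loads of all runs of generation $t$. Then $A_0=k_0\le W$.

An item is retired at most once in a pass. Any item retired in a pass was either an item of the calling run at its start or was created during that run. Moreover, it concerns only one of that run's two passes. A unit creates at most $D$ deposits and one token, none larger than itself. With Lemma 6, this gives
$$A_{t+1}\le A_t+(D+1)W+W .$$
Therefore $\sum_tA_t=O(D^3W)$.

Next consider a run $R$ on a ready cluster $Y$ of level $i$. The other subclusters of $Y$ are not ripe, so their capacities sum to at most $2\operatorname{load}(Y)$. Also $c_{\beta(I)}<bk_I$ and $|Y|k_I\le\operatorname{load}(Y)$. The connections in the region therefore have total length $O(gbQ\operatorname{load}(Y))$, and $g\rho_i$ obeys the same bound. The whole region has
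$$O\big(gbQ\operatorname{load}(Y)+W(R)\big)$$
edges.

Charge to $R$ the trip to $Y$ and back, and the at most three walks around its region. Summed over all runs, this is $O(gbQD^3W+DW)=O(D^6W)$. The units and the final tours cost $O(W+|V|+|E|)$. □

Now fix a unit, performed by a token $p$ of stage $j$. Let $R_0,\dots,R_D$ be the runs in progress, with slabs $I_0\supset\dots\supset I_D=\{j\}$. If $R_t$ is checked, let $i_t$ be the level of its deposit for this unit. Otherwise let $i_t$ be the level of $R_t$. Put $\mu_t=\min(i_0,\dots,i_t)$. Since $\beta(I_t)$ does not increase with $t$,
$$\rho_{\mu_t}\ge Qk_{I_t}. \tag{2}$$

**Lemma 10** *For each pending token $q$ of stage less than $j$, there is an index $t=t(q)$ with two properties. The stage of $q$ lies in $I_t$. When $R_t$ began, the $I_t$-roots of $p$ and $q$ were at known distance more than $g\rho_{\mu_t}$.*

**Proof:** Let $t$ be the first index for which $q$ is not in the family of an unsuspended member of $R_t$. Then $1\le t\le D$.

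If $I_t$ is the first half of $I_{t-1}$, it contains the stage of $q$, which is less than $j$. If it is the second half, the same holds by Lemmas 7 and 8, because the first pass is over. By Lemma 8 again, the $I_t$-root of $q$ was still active when $R_t$ began.

That root is either outside the cluster of $R_t$ or suspended by $R_t$. The distance bound follows from the definition of a cluster in the first case, and from (b) in the second. □

**Lemma 11** $P\le1920\,DW/Q$.

**Proof:** *Charging a premature unit.* Say that a pending token $q$ of stage less than $j$ *threatens* the unit if
$$\delta_{j+1}(p,q)\le\rho_{\mu_{t(q)}}.$$
By (2), every premature unit is threatened. Choose a threat $q$ for which $i=\mu_{t(q)}$ is largest, and let $t\le t(q)$ be the first index with $\mu_t=i$.

Known distances are at most $2r\le\rho_{i_0}$, so Lemma 10 gives $i<i_0$ and $t\ge1$. The run $R_t$ is checked, since otherwise $i_t\ge i_{t-1}>i$. Thus the unit makes a deposit of slab $I=I_t$ and level $i$. We charge it to the pair $(I,i)$.

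Let $\theta=\min I$, and let $x$ and $y$ be the $I$-roots of $p$ and $q$.

*The earlier stages are complete near $x$.* Let $q'$ be a token of a stage $j'<\theta$ that was pending when $R_t$ began. It is still pending. We have $t(q')<t$, so $\mu_{t(q')}>i$. By the choice of $q$, the token $q'$ is not a threat. Using (2),
$$\delta_{j+1}(p,q')>\max(b\rho_i,\,Qk_{j'}).$$
By (1), $\delta_{j+1}(p,x)\le\rho_i$. Since $b\ge2(g+1)$, every vertex $v$ with $\delta_\theta(x,v)\le g\rho_i$ satisfies $\delta_\theta(q',v)>40k_{j'}$. Lemma 3 and (1) now give the following statement, which is trivial if $\theta=0$.

> (∗) When $R_t$ began, every vertex $v$ with $\delta_\theta(x,v)\le g\rho_i$ was within known distance $\delta_\theta(x,v)$ of $x$. Every $I$-root ever created at such a vertex already existed.

*A distance collapses within $I$.* Suppose $\delta_\theta(x,y)\le(g-2)\rho_i$. Then (∗) and (1) put the $I_{t(q)}$-roots of $p$ and $q$ within known distance $g\rho_i$ when $R_{t(q)}$ began. This contradicts Lemma 10. On the other hand, $q$ is a threat. Writing $\theta'=\min(1+\max I,\,L)$ and using (1), we obtain
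$$\delta_\theta(x,y)>(g-2)\rho_i,\qquad \delta_{\theta'}(x,y)\le2\rho_i. \tag{3}$$

*Little is charged in one place.* Take any set of units charged to $(I,i)$ whose roots are pairwise within $\delta_\theta$-distance $C\rho_i$. Apply (∗) to each of them. It shows that the root of the last unit holds the deposits of all the earlier ones. By (a), the set has total size at most $c_i+k_I\le2c_i$.

*There are few places.* Fix a generation and a level $i$ at which some unit is charged. Let $a(i)$ be the first stage with $40k_{a(i)}\le\rho_i$. Call the tokens of that stage *points*, and let $N_i$ be their number.

By (2), $a(i)\le\theta$. So by (1), each of $x$ and $y$ is, or descends from, a point within $\delta_\theta$-distance $\rho_i$. By (3), these two points are more than $(g-4)\rho_i$ apart in $\delta_\theta$ and at most $4\rho_i$ apart in $\delta_{\theta'}$.

In particular there are at least two points, so $a(i)\ge1$ and $\rho_i<80k_{a(i)}$. Different levels therefore use different stages. Every token has a last unit of its own size, so
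$$\sum_iN_i\rho_i\le80W .$$

For each slab $I$ of this generation, consider the points obtained from the roots $x$ of the units charged to $(I,i)$. Choose among them a maximal set with pairwise $\delta_\theta$-distances more than $16D\rho_i$. Assign each unit to a chosen point within $16D\rho_i$ of its own. Roots assigned to the same point are within $(32D+2)\rho_i\le C\rho_i$ of each other. So each chosen point receives size at most $2c_i$.

Apply Lemma 5 to the pseudometrics $\delta_\theta/(4\rho_i)$, where $\theta$ runs through the slab boundaries of this generation from $a(i)$ to $L$. At most $12N_i$ points are chosen over all the slabs. Summing over the levels and the $D$ generations gives
$$P\le D\sum_i24N_i\rho_i/Q\le1920\,DW/Q .\qquad\square$$

**Theorem 3** *Given the radius $r\ge10$, the cluster algorithm is a deterministic efficiently interruptible search of any connected undirected graph, and it makes*
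$$O\big(|E|+|V|(\log\log r)^6\big)$$
*edge traversals.*

**Proof:** By Lemmas 4 and 11 and the choice of $Q$, we have $W\le c|V|+W/2$. So $W=O(|V|)$. Now apply Theorem 2 and Lemma 9, with $D=O(\log\log r)$. □

For $r<10$, breadth-first tours alone take linear time. The same analysis also covers the relaxed promise.

**Theorem 4** *Given $r$ and $0<\alpha\le1$, a deterministic learner can explore any connected undirected graph with*
$$O\big(|E|+|V|(\log_2\log_2(4/\alpha))^6\big)$$
*traversals, while always knowing a path home of length at most $(1+\alpha)r$.*

**Proof:** Define the stages with $\lfloor(1+\alpha)r\rfloor$ in place of $r$. End them at the first $L$ for which $k_L=0$ or $r_L$ reaches the true radius. Then $L=O(\log(2/\alpha))$. The arguments of Sections 4 and 5 apply unchanged to this shorter list of stages. □

## 6 Conclusions

A deterministic learner that must always be able to return home within the radius cannot explore arbitrary graphs in linear time. The unavoidable overhead, however, is only polynomial in $\log\log r$. The following questions remain open:

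- What is the correct exponent of $\log\log r$? Our bounds place it between $1/2$ and $6$.
- Can a randomized search achieve linear expected time? The adversary of Section 3 is adaptive.
- Is linear time possible when the graph is known to be a grid with arbitrary obstacles?

## References

[1] M. Betke, R. L. Rivest, and M. Singh. "Piecemeal learning of an unknown environment," MIT A.I. Memo 1474, 1994; Machine Learning, volume 18, 1995, pp. 231–254.

[2] B. Awerbuch, M. Betke, R. L. Rivest, and M. Singh. "Piecemeal graph exploration by a mobile robot," Information and Computation, volume 152, 1999.

[3] B. Awerbuch and S. G. Kobourov. "Polylogarithmic-overhead piecemeal graph exploration," Conference on Computational Learning Theory, 1998.

[4] C. A. Duncan, S. G. Kobourov, and V. S. A. Kumar. "Optimal constrained graph exploration," ACM Transactions on Algorithms, volume 2, 2006.

[5] S. Bouchard, Y. Dieudonné, A. Labourel, and A. Pelc. "Almost-optimal deterministic treasure hunt in arbitrary graphs," arXiv:2010.14916, 2020.

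[6] S. Devismes, Y. Dieudonné, and A. Labourel. "Graph exploration: the impact of a distance constraint," ICALP 2025; arXiv:2410.13386.

[7] M. X. Goemans and D. P. Williamson. "A general approximation technique for constrained forest problems," SIAM Journal on Computing, volume 24, 1995.

[8] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. "On sparse spanners of weighted graphs," Discrete and Computational Geometry, volume 9, 1993.

[9] B. Kalyanasundaram and K. R. Pruhs. "Constructing competitive tours from local information," Theoretical Computer Science, volume 130, 1994.

[10] J. Baligacs, C. Coester, and M. Zbysiński. "Constant-competitive online graph exploration," arXiv:2612.00170, 2026.
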